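# Spurious Local Minima of a Gated Convolution Layer Persist to Width Quadratic in the Sequence Length

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu et al. (2025) prove that a restricted BaseConv layer recovers element-wise multiplication exactly at every nondegenerate stationary point of the population loss. We determine how far this guarantee extends when all weights are trained, including the projections and per-position biases. Consider one causal layer that must multiply $d\ge2$ pairs of standard Gaussian inputs at each of $N\ge2$ positions, under squared loss. Width $d$ represents this task exactly, and the task never mixes positions. Nevertheless, the largest width at which the loss has a spurious (possibly non-strict) local minimum is
$$\tfrac12(d-1)N^2+\Theta(Nd^2).$$
For fixed dimensions, no task with $d$ outputs has a larger leading term. We also construct spurious minima for residual BaseConv models of depth $L\ge3$, without MLPs or normalization, trained to output the gradient of a Gaussian least squares problem. For fixed $L$ and feature dimension, these reach widths of order $N^{2^{L-2}}$. They cover the depth, width and problem size used by Liu et al. Every minimum we construct traps small-step population gradient descent from an open set of initializations.

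## 1 Introduction

To run a numerical algorithm at machine precision, a sequence model must be able to represent the required arithmetic, and training must find that representation. Liu et al. (2025) study both requirements for BaseConv, the gated convolution of Arora et al. (2023). They give exact constructions for multiplication and for gradient descent on least squares. They also prove a *recovery theorem*: under nondegeneracy conditions, a layer whose population gradient vanishes computes the Multiply primitive exactly.

The formal recovery theorem fixes the input and output projections and sets the gate bias to zero. The general layer trains all of these, and can be much wider than its target requires. We ask whether this layer satisfies even the weaker guarantee that every *local minimum* is exact. The answer depends on the sequence length $N$, although the target acts on each position separately. Our analysis has three parts.

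- **One layer has spurious minima far beyond the width it needs.** For Gaussian Multiply with $d$ outputs, a causal layer has a local minimum that misses an output coordinate at every width from $d$ to beyond $(d-1)N^2/2$. Up to width $2(N-1)d^2$, it has one that outputs zero.

- **Enough width removes every spurious minimum.** For any target and input distribution with finite moments, and fixed dimensions, all local minima of one causal layer are global beyond width $(d-1)N^2/2+O(N)$. Multiply therefore has the worst possible threshold to leading order.

- **Deep models have spurious minima on the least squares gradient.** For Gaussian problems and residual models without MLPs or normalization, we construct local minima that output zero in all but one coordinate. With 20 examples in dimension 5, they are spurious at all widths from 37 to 214 for three layers, and from 37 to over two million for five layers.

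For a sense of scale, Liu et al. use $N=40$ and $d=10$ for Multiply. A single layer represents this task at width 10. Its last spurious minimum occurs at a width between 14,049 and 34,980.

## 2 Recovering primitives from data

### 2.1 Problem formulation and related work

**BaseConv.** For $u\in\mathbb R^{N\times D}$, a layer of width $W$ computes
$$f_\theta(u)=\big((uW_{gate}+b_{gate})\odot(h*(uW_{in}+b_{in})+b_{conv})\big)W_{out}+b_{out}.\tag{1}$$
Here $W_{gate},W_{in}\in\mathbb R^{D\times W}$ and $W_{out}\in\mathbb R^{W\times d}$. The convolution is causal and acts on each column, and every bias has one row per position. This is Equation 2 of Liu et al., with the inner width allowed to vary. We call the $W$ inner columns *units*.

**Loss.** For a target $Y$, the population loss is
$$\mathcal L(\theta)=\frac1N\sum_t\mathbb E\,|f_\theta(u)_t-Y_t|^2 .$$
Local minima need not be strict. A local minimum is *spurious* if it is not global.

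**Gaussian Multiply.** Here $u_t=(p_t,q_t)\in\mathbb R^d\times\mathbb R^d$ has independent standard Gaussian entries, and $Y_t=p_t\odot q_t$. We always take $N,d\ge2$. The zero predictor has loss $d$, and every width $W\ge d$ attains loss zero.

**Prior work.** Spurious minima are known to survive overparameterization in tensor decompositions (Chen et al., 2020; Wang et al., 2020) and in networks with square activations (Kazemipour et al., 2020). Our threshold comes from the convolution and the per-position bias, which those models lack. To our knowledge, no such threshold was known for gated convolutions. Appendix A gives details and credits the proof ideas we use.

### 2.2 Outline of this work

Section 3 constructs spurious minima, Section 4 gives the matching upper bound, and Section 5 treats least squares. Formal statements and all proofs are in Appendix B.

## 3 One layer has spurious minima far beyond the width it needs

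**Units can be spent on routes that cancel.** With a per-position gate bias, one unit can carry token $s$ to a single later position $t$. There are $N(N-1)/2$ such routes. We assign one unit to each route and let a further unit cancel them all. The cancellation ties these units together. Turning them toward a missing coordinate creates second-order error and brings only a third-order benefit.

**Theorem 3.1** (Informal statement of Theorem B.3). *For Gaussian Multiply, $1\le r<d$ and $r\le W\le r(N^2/2+Nd)$, the layer has a local minimum that computes $r$ products exactly and outputs zero for the rest.*

**Causality can disable a unit.** Suppose a gate is open only at position $k-1$, while its filter has delay $k$. Both branches are nonzero, but their product vanishes. Learning a product requires changing both branches, and either change alone creates error.

**Theorem 3.2** (Informal statement of Theorem B.4). *For Gaussian Multiply and $W\le2(N-1)d^2$, the layer has a local minimum whose output is identically zero.*

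## 4 Enough width removes every spurious minimum

In a wide layer the units are linearly dependent, so their weights can move without changing the output. Sufficiently small moves of this kind take a local minimum to another one. With enough such moves, stationarity forces the residual to be orthogonal to everything a layer can compute.

**Theorem 4.1** (Informal statement of Theorem B.5). *Suppose the inputs have finite fourth moments and the targets have finite second moments. For fixed $D$ and $d$, every local minimum of (1) is global beyond width $(d-1)N^2/2+O(N)$.*

The argument also bounds how bad a local minimum can be. For Gaussian Multiply and $0\le r<d$, let $W_r$ be the largest width at which some local minimum has loss greater than $d-r-1$. In particular, $W_{d-1}$ is the largest width with a spurious minimum.

**Theorem 4.2** (Informal statement of Theorem B.6). *For Gaussian Multiply,*
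$$W_{d-1}=\tfrac12(d-1)N^2+\Theta(Nd^2),\qquad W_r=\tfrac12rN^2+O(Nd^2),$$
*with absolute implied constants. If the gate bias is frozen at zero, the largest width with a spurious minimum is $\Theta(Nd^2)$.*

On long sequences, each additional $N^2/2$ units therefore lower the worst local minimum by one coordinate's worth of loss. The theorem also separates the restrictions in the recovery theorem. A wide layer with trainable projections has a threshold linear in $N$. Training the gate bias makes it quadratic.

## 5 Deep models have spurious minima on the least squares gradient

In the *explicit gradient* task of Liu et al., the model reads $N$ examples $(a_s,b_s)$ followed by an iterate $x\in\mathbb R^D$. It must output $A^\top(Ax-b)$. We consider a linear embedding, followed by $L$ residual BaseConv layers of width $W$ and an affine readout.

**Theorem 5.1** (Informal statement of Theorem B.7). *For Gaussian problems with $D\ge2$, $N\ge4$ and $L\ge3$, this model has a spurious local minimum whenever*
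$$\max\{N+5,\;D^2+2D+2\}\le W\le\binom{N-1+2^{L-2}}{N-1}+4 .$$
*Its loss is at least $1-1/D$ times that of the zero predictor, while the global minimum is zero.*

As long as $2^{L-2}<N$, the upper limit exceeds $2^{2^{L-2}}$, so it grows doubly exponentially with depth. The theorem includes the dimensions $L=3$, $W=64$, $N=20$, $D=5$ of Liu et al.

**Removing gradient noise is not sufficient.** The training recipe of Liu et al. reduces minibatch noise. Each minimum above has an open neighborhood from which *noiseless* gradient descent, under any schedule of sufficiently small steps, never goes below the loss of that minimum (Proposition B.8). At these widths, a convergence guarantee for such methods must restrict the initialization or allow a positive failure probability.

## 6 Discussion and limitations

The recovery theorem does not extend to the fully trained layer at the width needed for expressivity. Its analogue for local minima becomes true at a width quadratic in the sequence length. We determine the leading term of this threshold, but not the constant in the $Nd^2$ term.

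These are worst-case results. We do not estimate how often a standard initialization reaches our minima, and we do not analyze Adam or minibatch training. In particular, we do not claim that these minima cause the plateaus observed by Liu et al., whose final models trained successfully. For deep models we prove no upper bound, and we leave open whether some finite width removes all spurious minima on least squares.

## References

- P.-A. Absil, R. Mahony, B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.*, 2005.
- S. Arora, S. Eyuboglu, A. Timalsina, I. Johnson, M. Poli, J. Zou, A. Rudra, C. Ré. Zoology: Measuring and improving recall in efficient language models. 2023.
- Z. Chen, Y. Li, J. Lu. Tensor ring decomposition: Optimization landscape and one-loop convergence of alternating least squares. 2020. arXiv:1905.07101.
- Z. Furman, S. Wäldchen, Y. Bei, L. Hodgkinson. Benign loss landscapes can coexist with worst-case hardness. 2026. arXiv:2609.13057.
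- B. Haeffele, R. Vidal. Global optimality in tensor factorization, deep learning, and beyond. 2015.
- A. Kazemipour, B. Larsen, S. Druckmann. Avoiding spurious local minima in deep quadratic networks. 2020. arXiv:2001.00098.
- T. Laurent, J. von Brecht. Deep linear networks with arbitrary loss: All local minima are global. *ICML*, 2018.
- J. Liu, J. Grogan, O. Dugan, A. Rao, S. Arora, A. Rudra, C. Ré. Towards learning high-precision least squares algorithms with sequence models. *ICLR*, 2025. arXiv:2503.12295.
- I. Safran, O. Shamir. Spurious local minima are common in two-layer ReLU neural networks. *ICML*, 2018.
- L. Venturi, A. Bandeira, J. Bruna. Spurious valleys in one-hidden-layer neural network optimization landscapes. *JMLR*, 2019.
- X. Wang, C. Wu, J. D. Lee, T. Ma, R. Ge. Beyond lazy training for over-parameterized tensor decomposition. 2020. arXiv:2010.11356.
- J. P. Zimmermann, A. Balakin, M. Grillo, G. Loho. Removing spurious minima for planar features by skip connections. 2026. arXiv:2610.01728.

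# Appendix

## A Extended background

**Spurious minima under overparameterization.** Safran and Shamir (2018) establish spurious minima for Gaussian ReLU regression, and Zimmermann et al. (2026) give examples that persist under arbitrary overparameterization. Kazemipour et al. (2020) and Wang et al. (2020) give examples at arbitrarily large widths for square activations and symmetric tensor decomposition, respectively. By Theorem B.5, a single gated convolution layer has a finite threshold.

**Tensor networks.** Chen et al. (2020) construct non-strict spurious minima of heavily overparameterized tensor rings. They compare a second-order cost with a higher-order gain, and Theorem B.3 follows that pattern. Furman et al. (2026) give a related example for tree tensor networks. The constructions from cancelling routes, causal delays and deep monomials below are new to our knowledge.

**Global optimality.** Venturi et al. (2019) rule out spurious *valleys* once the width reaches the dimension of the span of the units. This does not rule out flat local minima, which can trap gradient descent. Our upper bound moves within a level set to obtain extra stationarity conditions, an idea used by Haeffele and Vidal (2015) and Laurent and von Brecht (2018). We apply it to four factors of each unit and track which outputs are already fitted. This gives the exact coefficient $(d-1)/2$.

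## B Theoretical results

### B.1 Notation

Positions and lags start at zero, and $e_k$ denotes a standard basis vector. Put $\gamma=h*b_{in}+b_{conv}$. Replacing $b_{conv}$ by $\gamma$ is a homeomorphism of parameter space, after which the output does not depend on $b_{in}$. It therefore suffices to study
$$f_\theta(u)_t=o_t+\sum_{m=1}^W c_m\psi_{m,t},\qquad 
\psi_{m,t}=(g_m\cdot u_t+\beta_{m,t})\Big(\sum_{k=0}^t h_{m,k}\,v_m\cdot u_{t-k}+\gamma_{m,t}\Big).\tag{2}$$
Here $g_m,v_m\in\mathbb R^D$, $c_m,o_t\in\mathbb R^d$ and $\beta_m,\gamma_m,h_m\in\mathbb R^N$. Write $G_m=(g_m,\beta_m)$.

Let $\langle F,F'\rangle=\frac1N\sum_t\mathbb E[F_t\cdot F'_t]$, so that $\mathcal L(\theta)=\|f_\theta-Y\|^2$.

**Lemma B.1.** *Let the inputs be standard Gaussian, and let $\xi$ be a subvector of $\theta$ that vanishes at $\theta_0$. Suppose that a fixed list of distinct monomial coefficients of $f_\theta$ equals $M(\theta)\xi$, where $M$ is continuous and $|M(\theta_0)\xi|\ge\sigma|\xi|$ for all $\xi$, with $\sigma>0$. Put $R=Y-f_{\theta_0}$ and $\Delta=f_\theta-f_{\theta_0}$. Then, near $\theta_0$,*
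$$\mathcal L(\theta)-\mathcal L(\theta_0)\ge c_0\sigma^2|\xi|^2-2\langle R,\Delta\rangle,$$
*where $c_0>0$ depends only on $N,D,d$.*

*Proof.* The left side equals $\|\Delta\|^2-2\langle R,\Delta\rangle$. The listed coefficients vanish at $\theta_0$. Those of $\Delta$ therefore equal $M(\theta)\xi$, which has norm at least $\sigma|\xi|/2$ near $\theta_0$. On polynomial maps of degree at most two, the Gaussian norm is equivalent to the coefficient norm. ∎

### B.2 Minima from cancelling routes

Consider Gaussian Multiply, and put
$$K=2d(N-1)+\tfrac12N(N-1).$$
We first build a group of units that computes one product.

**Lemma B.2.** *Fix $i\le d$ and $1\le n\le K+1$. There are pairs $(G_m,h_m)$, $m=1,\dots,n$, with the following properties.*

*(a) $G_1=(e_{q_i},0)$, $h_{1,0}=1$, and $h_{m,0}=0$ for $m>1$.*

*(b) Scalars $\alpha_1,\dots,\alpha_n$ satisfy*
$$\sum_m\alpha_m(g_m\cdot w+\beta_{m,t})h_{m,k}=0\quad\text{for all }w\in\mathbb R^{2d}\text{ and }1\le k\le t\le N-1$$
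*if and only if they are all equal.*

*If $n\le2d(N-1)+1$, we can take every $\beta_m=0$.*

*Proof.* For $n=1$, take $h_1=e_0$. For $n\ge2$, call the $2d+N$ coordinates of $G$ *slots*. Choose a set $I$ of slots containing $q_i$, and choose $1\le\kappa\le N-1$. Let $I_k$ be $I$ with the bias slots $t<k$ removed. For each $1\le k\le\kappa$, partition $I_k$ into nonempty blocks, with $\{q_i\}$ a block when $k=1$. Use these pairs:

- the pair $(\mathbf 1_{\{q_i\}},\,e_0-e_1)$ for that special block;
- the pair $(\mathbf 1_J,\,-e_k)$ for every other block $J$ at lag $k$;
- a final pair $(\mathbf 1_I,\,e_1+\dots+e_\kappa)$.

Property (a) is immediate. The condition in (b) gives one equation for each lag $k\le\kappa$ and slot in $I_k$. That equation says that the block containing the slot has the same coefficient as the final pair. This proves (b).

It remains to obtain every $n$. The choice $I=\{q_i\}$, $\kappa=1$ gives $n=2$. Now let $I$ consist of all slots, or of all $2d$ input slots. Varying the partitions gives every $n$ from $\kappa+2$ to $1+\sum_{k\le\kappa}|I_k|$. Since $|I_k|\ge4$, consecutive values of $\kappa$ leave no gaps. At $\kappa=N-1$, the two choices of $I$ reach $K+1$ and $2d(N-1)+1$, respectively. ∎

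**Theorem B.3.** *For Gaussian Multiply, let $1\le r<d$ and $r\le W\le r(K+1)$. There is a local minimum $\theta_0$ with output $(p_{t,1}q_{t,1},\dots,p_{t,r}q_{t,r},0,\dots,0)$ and loss $d-r$. If $W\le r(2d(N-1)+1)$, it can be chosen with zero gate bias.*

*Proof.* Divide the units into $r$ groups of sizes allowed by Lemma B.2. In group $i$, use the pairs from that lemma and set $v_m=e_{p_i}$ and $c_m=e_i$. Set all $\gamma_m$ and $o_t$ to zero. By (b), the positive lags cancel within each group. By (a), group $i$ then outputs $p_{t,i}q_{t,i}e_i$.

For a general $\theta$, let $y_m$ be $v_m$ with coordinates $p_1,\dots,p_r$ set to zero. Let $z_m=(c_{m,j})_{j>r}$. We apply Lemma B.1 with $\xi=(y,z)$.

**The cost is second order.** Let $\bar u_t$ be $u_t$ with coordinates $p_1,\dots,p_r$ set to zero. List the coefficients of three disjoint parts of $f_\theta$.

1. In output $i\le r$ at position $t$, for each $1\le k\le t$, take the terms containing a variable of $\bar u_{t-k}$:
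$$\sum_m c_{m,i}(g_m\cdot u_t+\beta_{m,t})h_{m,k}\,(y_m\cdot\bar u_{t-k}).$$
2. In the same output, take the terms quadratic in $\bar u_t$:
$$\sum_m c_{m,i}h_{m,0}(g_m\cdot\bar u_t)(y_m\cdot\bar u_t).$$
3. In output $j>r$, take the nonconstant terms of $\sum_m z_{m,j}\psi_{m,t}$.

These formulas express the list as $M(\theta)\xi$ with $M$ continuous. We show that $M(\theta_0)$ is injective.

Suppose $M(\theta_0)\xi=0$. Part 1 and property (b) force $y_m$ to take a common value $y^{(i)}$ in group $i$. Part 2 becomes $q_{t,i}(y^{(i)}\cdot\bar u_t)=0$, so $y^{(i)}=0$.

In part 3, terms containing $p_{t-k,i}$ with $k\ge1$ come only from group $i$. Property (b) forces $z_{m,j}$ to take a common value $z_j^{(i)}$ in that group. Part 3 becomes $\sum_i z_j^{(i)}p_{t,i}q_{t,i}=0$, so $z=0$.

**The gain is third order.** The residual is $p_{t,j}q_{t,j}$ in each output $j>r$, and zero elsewhere. This monomial has norm one and is orthogonal to every other monomial of degree at most two. Hence
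$$\langle R,\Delta\rangle=\sum_m\sum_{j>r}z_{m,j}\,h_{m,0}\big(g_{m,p_j}y_{m,q_j}+g_{m,q_j}y_{m,p_j}\big).$$
By (a), both $h_{m,0}g_{m,p_j}$ and $h_{m,0}g_{m,q_j}$ vanish at $\theta_0$ for $j>r$. Thus $\langle R,\Delta\rangle=O(|\theta-\theta_0|\,|\xi|^2)$, and Lemma B.1 completes the proof. ∎

### B.3 Minima from causal delays

**Theorem B.4.** *Let the inputs be standard Gaussian and $Y_t=Q(u_t)$, where each coordinate of $Q:\mathbb R^D\to\mathbb R^d$ is a quadratic form. For $1\le W\le(N-1)Dd$, there is a local minimum with constant output $\mathbb EY$.*

*Proof.* Label the units by distinct triples $(k,l,j)$ with $1\le k\le N-1$, $1\le l\le D$ and $1\le j\le d$. For a large $\lambda$, give unit $(k,l,j)$ the weights
$$g=0,\quad\beta=\lambda e_{k-1},\quad h=\lambda e_k,\quad v=e_l,\quad\gamma=0,\quad c=e_j,$$
and set $o_t=\mathbb EY_t$. The gate is nonzero only at position $k-1$, where the convolution vanishes. Thus every unit outputs zero.

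Let $\xi=(g_m,h_{m,0})_m$. In output $j$ of a general layer, the coefficients of $u_{t,l'}u_{t-k,l}$ with $k\ge1$, and of $u_{t,l}$, are respectively
$$\sum_m c_{m,j}h_{m,k}v_{m,l}\,g_{m,l'},\qquad 
\sum_m c_{m,j}\big(\beta_{m,t}v_{m,l}\,h_{m,0}+\gamma_{m,t}\,g_{m,l}\big).$$
Both are linear in $\xi$. Fix the other parameters at their chosen values. The first coefficient at $t=N-1$ is then $\lambda g_{(k,l,j),l'}$, and the second at $t=k-1$ is $\lambda h_{(k,l,j),0}$. So Lemma B.1 applies with $\sigma=\lambda$.

The residual $Q(u_t)-\mathbb EQ(u_t)$ is orthogonal to constants, linear terms, and products of variables from different positions. Only the terms $\sum_m c_mh_{m,0}(g_m\cdot u_t)(v_m\cdot u_t)$ contribute to $\langle R,\Delta\rangle$. When all $|c_m|,|v_m|\le2$, this gives $|\langle R,\Delta\rangle|\le C|\xi|^2$ with $C$ independent of $\lambda$. Choose $\lambda$ so that $c_0\lambda^2>2C$. ∎

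### B.4 Upper bounds and the threshold

Assume $\mathbb E|u|^4<\infty$ and $\mathbb E|Y|^2<\infty$. Given a local minimum $\theta$ with residual $R=Y-f_\theta$, define the four-linear form
$$\Lambda(c,G,v,h)=\Big\langle R,\;t\mapsto c\,(g\cdot u_t+\beta_t)\sum_{k\le t}h_k\,v\cdot u_{t-k}\Big\rangle,\qquad G=(g,\beta).$$
Put
$$U=\{c\in\mathbb R^d:\Lambda(c,\cdot,\cdot,\cdot)=0\},\qquad s=\dim U,\qquad K_+=ND+\tfrac12N(N+1).$$

**Theorem B.5.** *Let $\theta$ be a local minimum at width $W$, and suppose that some layer, of any width, has smaller loss. Then $s\le d-1$, and*
$$W\le sK_++dN(D+1)+dD(D+N),\tag{3}$$
$$W\le(D+d)K_++dN(D+1).\tag{4}$$

*Proof.* **The form $\Lambda$ is nonzero.** Stationarity in $o$ gives $\mathbb ER_t=0$. The inner product of $R$ with an arbitrary unit is therefore
$$\Lambda(c,G,v,h)+\Lambda(c,(0,\gamma),g,e_0).\tag{5}$$
If $\Lambda=0$, then $R$ is orthogonal to every layer $f'$ of every width, including $f_\theta$. This gives $\|Y-f'\|^2=\|R\|^2+\|f_\theta-f'\|^2$, contrary to the hypothesis. Hence $\Lambda\ne0$ and $s\le d-1$.

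**Moves that preserve the output.** To each of four factors we attach a family of $W$ vectors.

| Factor | Vector of unit $m$ | Dimension at most |
|---|---|---|
| $G$ | $c_m\otimes(h_m\otimes v_m,\;\gamma_m)$ | $dN(D+1)$ |
| $h$ | $c_m\otimes G_m\otimes v_m$ | $dD(D+N)$ |
| $v$ | $c_m\otimes\big(g_m\otimes h_m,\;(\beta_{m,t}h_{m,k})_{k\le t}\big)$ | $dK_+$ |
| $c$ | the nonconstant part of $(\psi_{m,t})_t$ | $DK_+$ |

For the last row, the quadratic part is a linear function of $g_m\otimes h_m\otimes v_m$, and the linear part has at most $DN(N+1)/2$ coefficients.

Let $(\alpha_m)$ be a linear relation in one family. For any vector $w$, add $\alpha_mw$ to the corresponding factor of every unit $m$. By (2), this leaves $f_\theta$ unchanged for the factors $G$, $h$ and $v$. For $c$, it adds an input-independent sequence, which we cancel by changing $o$.

**Keeping the moves available.** Take an open ball around $\theta$ on which $\mathcal L\ge\mathcal L(\theta)$. Let $\mathcal F$ consist of its points that compute the same function as $\theta$. Every point of $\mathcal F$ is a local minimum with residual $R$.

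Choose a point of $\mathcal F$ that maximizes the number of linearly independent subsets of units, summed over the four families. Independence is an open condition. By maximality, the independent subsets are therefore the same throughout a relatively open neighborhood $\mathcal V\subseteq\mathcal F$ of this point.

Call a unit *free* in a factor if it has a nonzero coefficient in some relation of that family. Equivalently, some maximal independent subset omits it. Freeness is thus constant on $\mathcal V$. Within each family, the vectors of the units that are not free are linearly independent.

We use the following rule. Suppose unit $m$ is free in a factor, and an expression in that unit's weights is affine in this factor and vanishes on $\mathcal V$. Then its linear part in this factor vanishes in every direction, at every point of $\mathcal V$. Indeed, a small move changes the factor in any prescribed direction, fixes the unit's other weights, and stays in $\mathcal V$. The conclusion again holds on all of $\mathcal V$, so the rule can be repeated.

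**Counting units.** By (5), stationarity in $h_m$, $v_m$ and $c_m$ gives, throughout $\mathcal V$,
$$\Lambda(c_m,G_m,v_m,\cdot)=0,\tag{6}$$
$$\Lambda(c_m,G_m,\cdot,h_m)=0,\tag{7}$$
$$\Lambda(\cdot,G_m,v_m,h_m)+\Lambda(\cdot,(0,\gamma_m),g_m,e_0)=0.\tag{8}$$

If a unit were free in $c$, $G$ and $v$, three applications of the rule to (6) would give $\Lambda=0$. So every unit fails to be free in one of these factors. Adding their dimensions proves (4).

For (3), consider the units that are free in both $G$ and $h$. At most $dN(D+1)+dD(D+N)$ units are excluded. For each remaining unit, (7) gives $c_m\in U$. Applying the rule to (8), first in $h$ and then in $G$, gives $\Lambda(\cdot,\cdot,v_m,\cdot)=0$. Such a unit cannot be free in $v$, since $\Lambda\ne0$. The vectors of the remaining units in the $v$-family are therefore independent. They lie in $U\otimes\mathbb R^{K_+}$, so there are at most $sK_+$ of them. ∎

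**Theorem B.6.** *For Gaussian Multiply with $N,d\ge2$ and $0\le r<d$,*
$$\max\big\{r(\tfrac12N^2+Nd),\;2(N-1)d^2\big\}\le W_r\le\tfrac12rN^2+11Nd^2 .$$
*In particular,*
$$\tfrac12Nd^2\le W_{d-1}-\tfrac12(d-1)N^2\le11Nd^2 .$$
*With the gate bias frozen at zero, the largest width with a spurious minimum lies between $(d-1)(2d(N-1)+1)$ and $N(8d^2+3d)$.*

*Proof.* The lower bounds follow from Theorems B.3 and B.4, using $d-1\ge d/2$ and
$$K+1-(\tfrac12N^2+Nd)=(N-2)(d-\tfrac12)\ge0 .$$

For the upper bound, let $\theta$ be a local minimum. Scaling all $c_m$ and $o_t$ together shows that $\langle R,f_\theta\rangle=0$. Let $\Pi$ be the orthogonal projection onto $U$. Since $\Pi Y_t=\sum_j(\Pi e_j)p_{t,j}q_{t,j}$, the definition of $U$ gives $\langle R,\Pi Y\rangle=0$. Hence
$$\|R\|^2=\langle R,(I-\Pi)Y\rangle\le\|R\|\sqrt{d-s}.$$
A loss greater than $d-r-1$ therefore forces $s\le r$. Such a loss is positive, so Theorem B.5 applies with $D=2d$.

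If $N\ge d$, then (3) gives
$$W\le\tfrac12rN^2+(2+\tfrac52+6)Nd^2.$$
If $N<d$, then (4) gives $W\le(6+\tfrac32+\tfrac52)Nd^2$. Both imply the stated bound.

Finally, freeze $\beta=0$ and repeat the proof of (4), with $\Lambda$ restricted to gates $G=(g,0)$. The families for $G$, $v$ and $c$ now have dimensions at most $dN(D+1)$, $dND$ and $ND^2+ND$. These sum to $N(8d^2+3d)$. At any larger width, (6) forces the restricted $\Lambda$ to vanish, so $\langle R,Y\rangle=0$. Together with $\langle R,f_\theta\rangle=0$, this gives $R=0$. ∎

### B.5 The explicit gradient task

Let $A\in\mathbb R^{N\times D}$ and $x,x^*\in\mathbb R^D$ have independent standard Gaussian entries, and let $b=Ax^*$. The tokens are $u_s=(a_s,b_s)$ for $0\le s<N$, followed by $u_N=(x,0)$. The target is $Y=A^\top(Ax-b)$. The model is
$$X^0_t=Eu_t+\varepsilon_t\in\mathbb R^W,\qquad X^\ell=X^{\ell-1}+\mathrm{BaseConv}_\ell(X^{\ell-1}),\qquad f_\theta=PX^L_N+\pi .$$
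Each layer has the form (1) with $W\times W$ projections. All parameters are trained, and the loss is $\mathbb E|f_\theta-Y|^2$. We call the coordinates of $X_t$ *channels*.

**Theorem B.7.** *Let $D\ge2$, $N\ge4$, $L\ge3$ and*
$$N+5\le W\le\binom{N-1+2^{L-2}}{N-1}+4 .$$
*There is a local minimum with output $(\varphi,0,\dots,0)$, where $\varphi=\sum_s a_{s,1}(a_{s,1}x_1-b_s)$. Its loss is at least $(1-1/D)\,\mathbb E|Y|^2$. If also $W\ge D^2+2D+2$, the global minimum is zero.*

*Proof.* **Construction.** List the nonconstant monomials in $a_{1,1},\dots,a_{N-1,1}$ by increasing degree. Call the first $W-5$ of them $M_6,\dots,M_W$. Their degrees are at most $2^{L-2}$, and none involves example $0$.

The embedding puts the first feature in channel 1 and the label in channel 2. The first output reads channel 5. For a large $\lambda$, the layers act as follows, with $X$ denoting the input to the layer.

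- *Layer 1.* Two units add $X_{t,1}^2$ to channel 3 and $X_{t,1}X_{t,2}$ to channel 4. Another $N-1$ units copy each degree-one monomial $M_m$ from channel 1 to position $N$ of channel $m$. These use gate bias $e_N$, so they write at no other position. For $m=2,\dots,5$, one *probe* unit writes to channel 5, with value $\lambda X_{N,m}X_{m-2,1}$ at position $N$.

- *Layer 2.* Two units write to channel 5, with total value $X_{N,1}\sum_{s<N}X_{s,3}-\sum_{s<N}X_{s,4}$ at position $N$.

- *Layers $2\le\ell\le L-1$.* Factor each $M_m$ of degree in $(2^{\ell-2},2^{\ell-1}]$ into two earlier monomials of degree at most $2^{\ell-2}$. One unit adds the position-wise product of their channels to channel $m$.

- *Layer $L$.* For each $m\ge6$, a probe unit writes to channel 5, with value $\lambda X_{N,m}X_{0,m}$ at position $N$. Two more units copy $b_0$ and $b_1$ from channel 2 to position $N$ of channels 2 and 4, respectively.

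Layer 1 uses $N+5$ units, and each later layer uses at most $W-3$. Set all other weights to zero and call the result $\theta_0$.

Every probe has a zero factor at position $N$. Hence
$$X_N^L=(x_1,\;b_0,\;x_1^2,\;b_1,\;\varphi,\;M_6,\dots,M_W).\tag{9}$$
These polynomials in $(A,x,x^*)$, together with the constant 1, are linearly independent. The output is $(\varphi,0,\dots,0)$. The loss bound follows because the coordinates of $Y$ have equal second moments.

**Reduction by symmetry.** For an orthogonal matrix $O\in\mathbb R^{D\times D}$, the substitution
$$E\mapsto E\,\mathrm{diag}(O,1),\qquad(P,\pi)\mapsto O^\top(P,\pi)$$
preserves the loss. Near $\theta_0$, an $O$ close to the identity makes the first row of $E$ vanish on features $2,\dots,D$. It suffices to prove local minimality on this slice.

For $m\ge2$, let $y_m\in\mathbb R^{D-1}$ be row $m$ of $E$ restricted to those features. For $j\ge2$, let $w_j\in\mathbb R^{W+1}$ be row $j$ of $(P,\pi)$. Put $\xi=(y,w)$ and let $\eta$ collect the other parameters of the slice, so that $\theta_0=(0,\eta_0)$.

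Taking $O=\mathrm{diag}(1,-1,\dots,-1)$ shows that the loss is even in $\xi$. Therefore, uniformly near $\theta_0$,
$$\mathcal L(\xi,\eta)=\mathcal L(0,\eta)+H_\eta(\xi)+O(|\xi|^4),$$
where the quadratic form $H_\eta$ depends continuously on $\eta$.

When $\xi=0$, outputs $2,\dots,D$ vanish and the first output is a function of $(A,b,x_1)$. Since
$$Y_1-\varphi=\sum_{j\ge2}x_j\sum_sa_{s,1}a_{s,j},$$
we have $\varphi=\mathbb E[Y_1\mid A,b,x_1]$. Thus $\mathcal L(0,\eta)\ge\mathcal L(\theta_0)$. It remains to prove that $H_{\eta_0}$ is positive definite.

**Positive definiteness.** Fix $\eta=\eta_0$ and put $\zeta(y)=(X^L_N,1)$. No layer after the first reads channel 5. Consequently
$$\zeta(y)=\bar\zeta(y)+\lambda S(y)e_5,$$
where $\lambda S$ is the sum of the probes at position $N$, and neither $\bar\zeta$ nor $S$ depends on $\lambda$. A superscript $(k)$ will denote the part of degree $k$ in $y$, and a prime will denote features $2,\dots,D$.

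For $m\ge6$, we have $X^{L-1}_{0,m}=y_m\cdot a_0'+O(|y|^2)$. This holds because the copy units do not write at position 0, while each product unit there multiplies two quantities of order $|y|$. It follows that $S^{(0)}=0$ and
$$S^{(1)}=\sum_{m=2}^5(y_m\cdot x')\,a_{m-2,1}+\sum_{m=6}^W(y_m\cdot a_0')\,M_m .$$

The monomials multiplying the entries of $y$ are distinct, so the $L^2$ norm of $S^{(1)}$ is at least $c|y|$ for some $c>0$. Each of these monomials also changes sign under $(a_s,b_s)\mapsto(-a_s,-b_s)$ for some $s$. This map preserves both the data distribution and $Y$. Hence $\mathbb E[Y_jS^{(1)}]=0$ for every $j$.

Expanding the loss gives
$$H_{\eta_0}=\mathbb E\big[(\zeta_5^{(1)})^2\big]-2\,\mathbb E\big[(Y_1-\varphi)\zeta_5^{(2)}\big]
+\sum_{j\ge2}\Big(\mathbb E\big[(w_j\cdot\zeta^{(0)})^2\big]-2\,\mathbb E\big[Y_j\,w_j\cdot\zeta^{(1)}\big]\Big).$$
By the independence in (9), the squares in the sum total at least a constant times $|w|^2$. By the orthogonality just proved, the cross terms in the sum do not depend on $\lambda$. So there are constants $c,C>0$, independent of $\lambda$, such that for large $\lambda$,
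$$H_{\eta_0}\ge\big((c\lambda-C)^2-C\lambda\big)|y|^2+c|w|^2-C|y||w| .$$
This is positive definite once $\lambda$ is large enough.

**An exact solution.** Embed all $D+1$ inputs. In layer 1, store the products $a_{s,i}a_{s,j}$ for $i\le j$ and the products $a_{s,i}b_s$. In layer 2, use $D^2+D$ units to form
$$\sum_jx_j\sum_{s<N}a_{s,i}a_{s,j}-\sum_{s<N}a_{s,i}b_s,\qquad i=1,\dots,D,$$
in $D$ fresh channels. Let the remaining layers output zero. This uses $(D^2+7D+2)/2\le D^2+2D+2$ channels and has zero loss. ∎

The same proof covers non-causal filters with additional negative lags. Set those entries to zero at $\theta_0$ and include them in $\eta$.

### B.6 The minima trap gradient descent

The following argument is standard (see Absil et al., 2005). We include it because our minima are not strict.

**Proposition B.8.** *Let $\theta_*$ be a local minimum of a polynomial $\mathcal L$. There are $\tau_0>0$ and an open neighborhood of $\theta_*$ such that gradient descent started there, with any step sizes in $(0,\tau_0]$, satisfies $\mathcal L(\theta_k)\ge\mathcal L(\theta_*)$ for all $k$.*

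*Proof.* Put $\ell=\mathcal L-\mathcal L(\theta_*)$. The Łojasiewicz gradient inequality gives $c>0$ and $0<\mu<1$ with $|\nabla\ell|\ge c|\ell|^\mu$ near $\theta_*$. Choose a closed ball of radius $2\rho$ about $\theta_*$ on which this holds and $\ell\ge0$. Take $\tau_0$ at most the reciprocal of a Lipschitz constant of $\nabla\ell$ on this ball, and small enough that $\tau_0|\nabla\ell|\le\rho$ there.

Suppose $|\theta_k-\theta_*|\le\rho$. If $\ell(\theta_k)=0$, the gradient vanishes and the iteration stops. Otherwise the next iterate lies in the larger ball, and
$$\ell(\theta_k)-\ell(\theta_{k+1})\ge\tfrac12|\nabla\ell(\theta_k)|\,|\theta_{k+1}-\theta_k|.$$
Concavity of $t\mapsto t^{1-\mu}$ then gives
$$\ell(\theta_k)^{1-\mu}-\ell(\theta_{k+1})^{1-\mu}\ge\tfrac12c(1-\mu)\,|\theta_{k+1}-\theta_k| .$$
Summing bounds the distance traveled by a constant times the initial value of $\ell^{1-\mu}$. For a start sufficiently close to $\theta_*$, induction therefore keeps every iterate within distance $\rho$ of $\theta_*$, where $\ell\ge0$. ∎
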